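# Optimal Performance Bounds for Strategies Built from $k$-Batch Greedy Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the $k$-batch greedy strategy solves a problem of size $k$ exactly. We ask how well *any* strategy can maximize a nondecreasing submodular function over a matroid of rank $K$ when it may call such steps as a subroutine. For a uniform matroid, we find the exact answer for every $K$, $k$, curvature bound $\alpha$, and exponent in the number of calls. For $K=tk$ with $t$ fixed, the optimal ratio is $1-\alpha(1-1/t)^t$. In particular, the $k$-batch greedy strategy is optimal in the absence of a curvature bound. For a general matroid, one batch step already beats the ratio $1-\alpha/e$, which is optimal with function values alone. However, the best possible improvement is of order $\alpha/t^2$, against $\alpha/t$ for a uniform matroid. Thus batch steps separate two constraints that have the same approximation threshold under value queries. A task-assignment example shows that the published finite-$t$ curvature bound for the $k$-batch greedy strategy fails as stated.

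## I. Introduction

Problems in sensor placement, facility location, and assignment often take the form

$$\text{maximize } f(S)\quad\text{subject to } S\in\mathcal I, \tag{1}$$

where $(X,\mathcal I)$ is a matroid of rank $K$ on $n$ elements and $f$ is nondecreasing and submodular. The $k$-batch greedy strategy approaches (1) by repeatedly finding the best feasible way to add $k$ elements to its current set.

Suppose that a routine for this step is available, for instance an exact solver that handles size $k$ but not size $K$. The greedy strategy is only one way to use it. We could also keep part of each batch, remove elements and reoptimize, restart from other sets, or combine the routine with a continuous relaxation. What is the best guarantee that can be obtained from it?

### A. Review of Previous Work

For a uniform matroid with $K=tk$, Nemhauser, Wolsey, and Fisher [3] proved that the $k$-batch greedy strategy has ratio at least $1-(1-1/t)^t$. Liu, Zhang, Chong, and Pezeshki [1], [2] extended the total curvature $\alpha_1$ of Conforti and Cornuéjols [4] to a batch curvature $\alpha_k\le\alpha_1$. They stated the bounds $1/(1+\alpha_k)$ for a general matroid and $(1-(1-\alpha_k/t)^t)/\alpha_k$ for a uniform matroid. These results concern one particular strategy.

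Optimality among all strategies is understood when only values of $f$ are available. Nemhauser and Wolsey [5] found the exact tradeoff between the ratio and the number of value queries for a uniform matroid. Calinescu et al. [6] attained $1-1/e$ for every matroid. Sviridenko, Vondrák, and Ward [7] showed that the optimal polynomial-time ratio is $1-\alpha_1/e$ for both uniform and general matroids.

Other oracles have also been studied. Goundan and Schulz [8] analyzed greedy strategies that use an oracle for an approximately best single element. Badanidiyuru, Dobzinski, and Oren [9] obtained the ratio $8/9$ for a uniform matroid using demand queries, which optimize over sets of all sizes. We know of no earlier lower bound for an oracle that returns best batches.

### B. Main Results and Contribution

For $K=tk$ with $t\ge2$ fixed and $\alpha_1\le\alpha$, the optimal ratios are as follows.

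| Access to $f$ | Uniform matroid | General matroid |
|---|---|---|
| Values [7] | $1-\alpha/e$ | $1-\alpha/e$ |
| Values and batch steps | $1-\alpha(1-1/t)^t=1-\alpha/e+\Theta(\alpha/t)$ | $1-\alpha/e+\Theta(\alpha/t^2)$ |

Corollary 1 gives the precise meaning of the second row. The uniform entry needs only $\alpha_k\le\alpha$, and it comes from an exact analogue of the Nemhauser–Wolsey tradeoff for every batch size. For $\alpha<1$, the number of calls used to attain it includes a factor of about $K!$. Our strategy for general matroids takes polynomial time and makes one call.

Section II collects definitions and known results. Section III defines batch queries and proves the bounds. Section IV treats a task-assignment problem, and Section V concludes.

## II. Preliminaries

### A. Sets and Curvature

A *polymatroid function* is a nondecreasing submodular function $f:2^X\to\mathbb R$ with $f(\emptyset)=0$. All objectives in this paper are of this kind. We write $\varrho_J(S)=f(S\cup J)-f(S)$ and $x^+=\max\{x,0\}$. A *base* is an independent set of size $K$. Some base is optimal for (1).

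The curvature $\alpha_k$ of [1] is the least $\alpha\ge0$ such that

$$\varrho_J(X\setminus J)\ge(1-\alpha)f(J)\quad\text{whenever }|J|=k. \tag{2}$$

If $\varphi$ is a polymatroid function with $\varphi(S)\le|S|/K$, then

$$f(S)=\alpha\varphi(S)+(1-\alpha)|S|/K \tag{3}$$

satisfies (2) for every batch size. This way of imposing a curvature bound is used in [7].

If $J$ is a uniformly random $j$-subset of an $r$-set $T$, then

$$\mathbb E\,\varrho_J(S)\ge (j/r)\,\varrho_T(S), \tag{4}$$

because the expected increments along a random ordering of $T$ are nonincreasing.

### B. Optimal Bounds with Value Queries

The following two results are our benchmarks.

**Theorem 1 ([5]).** *Fix $0\le q<K$ and let $r=K-q$. For a uniform matroid, the best ratio attainable with $O(n^{q+1})$ value queries is $1-\frac rK(1-\frac1r)^r$.*

**Theorem 2 ([7]).** *For every $\epsilon>0$ and every matroid, the ratio $1-\alpha_1/e-\epsilon$ is attainable in randomized polynomial time. Polynomially many value queries cannot guarantee $1-\alpha_1/e+\epsilon$, even for a uniform matroid.*

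## III. Main Results

We first define the model and give a criterion for lower bounds. We then treat uniform and general matroids in turn.

### A. Strategy Formulation and Batch Queries

A strategy knows the matroid and may be randomized. It accesses $f$ through two kinds of queries.

- A *value query* returns $f(S)$ for any $S\subseteq X$.
- A *batch query* $(S,j,\theta)$ has $S\in\mathcal I$, $1\le j\le\min\{k,K-|S|\}$, and $\theta\ge0$. Among the $j$-sets $J\subseteq X\setminus S$ with $S\cup J\in\mathcal I$, it returns one that maximizes the *score* $f(S\cup J)+\theta f(J)$.

A batch query with $\theta=0$ is called *plain*. It is the step used in [1], [2]. Our lower bounds allow every $\theta$, and only Theorem 3 with $\alpha<1$ needs $\theta>0$.

A strategy *guarantees* the ratio $\rho$ if its expected output value is at least $\rho$ times the optimum, for every $n$ and whichever maximizers are returned.

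**Proposition 1.** *Fix $K,k,q$, and consider matroids of rank $K$ with $n\to\infty$. Let $f_0$ be a set function and $O$ a random base. Let $f_O$ be polymatroid functions that are at most $1$ on independent sets. Suppose that:*

1. *each fixed $(q+1)$-set lies in $O$ with probability at most $Cn^{-q-1}$, for a constant $C$;*
2. *$f_O(S)=f_0(S)$ if $|S\cap O|\le q$ or $|S|\ge5K$;*
3. *for each batch query with $|S\cap O|\le q$, the maximum score under $f_O$ is at most the maximum score under $f_0$.*

*Then every strategy making $o(n^{q+1})$ queries has, on some $f_O$ with valid answers, expected value at most $\max_B f_0(B)+o(1)$, where $B$ ranges over bases.*

*Proof.* We may assume that the output is a base. Fix an answer to each batch query under $f_0$, and use the same answer under $f_O$ whenever it is valid.

Fix the strategy's random choices and run it on $f_0$. Record the output, each value query of size less than $5K$, and $S\cup J$ for each batch query with answer $J$. These are $o(n^{q+1})$ sets of bounded size. By condition 1, with probability $1-o(1)$ none contains more than $q$ elements of $O$.

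In that event, conditions 2 and 3 show that every answer is valid for $f_O$. The strategy therefore returns the same base, with the same value. Averaging over $O$ and the random choices proves the claim. ∎

Both of our constructions use the quantities

$$z=(|S\cap O|-q)^+,\qquad i=|S|-z. \tag{5}$$

For distinct $u,v\notin S$, write $\Delta_ug=g(S+u)-g(S)$ and $\Delta_{uv}g=\Delta_u\Delta_vg$. Up to exchanging $u$ and $v$, there are four cases:

- (a) adding both $u$ and $v$ leaves $z$ unchanged;
- (b) $u\notin O$, $v\in O$, and $|S\cap O|\ge q$;
- (c) $u,v\in O$ and $|S\cap O|\ge q$;
- (d) $u,v\in O$ and $|S\cap O|=q-1$.

Suppose that $\Delta_{uv}g\ge0$ always, that $g(\emptyset)=1$, and that $g$ vanishes on sets of size at least $n-1$. Then $\Delta_ug\le g(X)-g(X-u)=0$, so $1-g$ is a polymatroid function.

### B. The Exact Bound for a Uniform Matroid

For $r\ge1$, write $r=lk+m$ with $1\le m\le k$, and define

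$$L(r)=\left(1-\frac kr\right)^l\left(1-\frac mr\right).$$

For $r\le k$ we have $L(r)=0$. For $r>k$, concavity of $\log(1-x)$ shows that $L(r)$ is the minimum of $\prod_j(1-x_j)$ subject to $0\le x_j\le k/r$ and $\sum_jx_j=1$. Hence $L$ is nondecreasing.

Given $\alpha\in[0,1]$, a *run from $Q$*, where $|Q|<K$, is the following procedure. Its changing weights adapt the distorted greedy method of [10], [11].

**Step 1.** Let $r=K-|Q|=lk+m$. Put $k_1=\dots=k_l=k$, $k_{l+1}=m$, and $\lambda_i=\prod_{j>i}(1-k_j/r)$. Set $S^0=Q$.

**Step 2.** For $i=1,\dots,l+1$, let $J_i$ be the answer to the query
$$\bigl(S^{i-1},\ k_i,\ (1-\alpha)(1/\lambda_i-1)\bigr),$$
and set $S^i=S^{i-1}\cup J_i$.

**Step 3.** Return $S=S^{l+1}$.

**Proposition 2.** *Suppose that $\alpha_k\le\alpha$ and that $Q$ is contained in a base $O$. If $S\cap O=Q$, or if $\alpha=1$, then*

$$f(O)-f(S)\le\alpha L(r)\bigl(f(O)-f(Q)\bigr).$$

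*Proof.* First suppose that $S\cap O=Q$. Put $O'=O\setminus Q$ and

$$b=(1-\alpha)f(O'),\qquad b_i=(1-\alpha)f(J_i),\qquad R_i=f(O)-f(S^i)+\sum_{j\le i}b_j-b.$$

The batches $J_1,\dots,J_l$ have size $k$ and avoid $O$. By submodularity and (2), $f(O\cup S^i)\ge f(O)+\sum_{j\le i}b_j$ for $i\le l$. Equivalently, $\varrho_{O'}(S^i)\ge R_i+b$.

The batch $J_i$ maximizes $\lambda_i\varrho_J(S^{i-1})+(1-\lambda_i)(1-\alpha)f(J)$. Compare it with a random $k_i$-subset of $O'$ using (4). Since $\varrho_{J_i}(S^{i-1})=R_{i-1}-R_i+b_i$, we obtain

$$\lambda_i(R_{i-1}-R_i)+b_i\ge\frac{k_i}{r}(\lambda_iR_{i-1}+b).$$

Thus $\lambda_iR_i\le\lambda_{i-1}R_{i-1}+b_i-k_ib/r$. Summing over $i$ gives $f(O)-f(S)\le\lambda_0R_0$. Finally, $\lambda_0=L(r)$ and

$$R_0=\varrho_{O'}(Q)-(1-\alpha)f(O')\le\alpha\varrho_{O'}(Q).$$

If $\alpha=1$, then $b=b_i=0$, and $\varrho_{O'}(S^i)\ge R_i$ follows from monotonicity. Elements of the comparison batch that already lie in $S^{i-1}$ can be replaced by arbitrary new elements. Hence disjointness is not needed. ∎

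To remove the disjointness assumption when $\alpha<1$, we use a bounded search tree of restarts.

**Theorem 3.** *Fix $1\le k\le K$, $0\le q<K$, and $\alpha\in[0,1]$. For a uniform matroid and functions with $\alpha_k\le\alpha$, a deterministic strategy guarantees*

$$\rho(K,k,q,\alpha)=1-\alpha\,\frac{K-q}{K}\,L(K-q) \tag{6}$$

*with at most $3(K+1)!\,n^q$ queries. If $\alpha=1$, then $(K+1)n^q$ queries suffice, and all batch queries are plain.*

*Proof.* Make a run from every $q$-set. Whenever a run from $Q$ returns $S$, recursively make a run from $Q+u$ for each $u\in S\setminus Q$. A run from a $K$-set returns that set. Output the best set found. Each initial set leads to at most $e\,K!$ runs, each using at most $K+1$ queries.

Let $O$ be an optimal base. By (4), it has a $q$-subset $Q_0$ with $f(Q_0)\ge(q/K)f(O)$. Among the starting sets visited, choose a maximal $Q$ with $Q_0\subseteq Q\subseteq O$. If $Q=O$, we are done. Otherwise, maximality forces $S\cap O=Q$ for the run from $Q$. Proposition 2 and the monotonicity of $L$ and $f$ give (6).

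For $\alpha=1$, Proposition 2 applies directly to $Q_0$, so the restarts can be omitted. ∎

The next theorem shows that (6) cannot be improved even with almost $n$ times as many queries. As in [5], we hide an optimal set inside a function of cardinality. We choose that function to be linear over stretches of length $k$, so that arbitrary batches are as good as batches from the hidden set.

**Theorem 4.** *Fix $K,k,q,\alpha$ as above. For a uniform matroid, no strategy making $o(n^{q+1})$ queries guarantees a ratio larger than $\rho(K,k,q,\alpha)$, even on functions with $\alpha_1\le\alpha$.*

*Proof.* Let $r=K-q=lk+m$. We may assume that $r>k$, since otherwise (6) equals $1$. Define $G_s=1-s/K$ for $0\le s\le q$, and

$$G_{q+pk+j}=\left(1-\frac kr\right)^p\frac{(r-j)^+}{K},$$

where either $0\le p<l$ and $0\le j\le k$, or $p=l$ and $j\ge0$. This sequence is nonincreasing and convex, and it vanishes from $2K$ onward. Also $G_K=(r/K)L(r)$.

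For $s\ge q$ we have $G_{s+k}\le(1-k/r)G_s$. This is an equality up to $s=q+lk$. Beyond that point it follows from $(r-j-k)^+\le(1-k/r)(r-j)^+$. By convexity,

$$G_{s+j}\le(1-j/r)G_s\qquad(s\ge q,\ 0\le j\le k). \tag{7}$$

Let $O$ be a uniformly random $K$-set. With the notation (5), put

$$g_0(S)=G_{|S|},\qquad g_O(S)=G_i\,(1-z/r).$$

In cases (a)–(d), $\Delta_{uv}g_O$ equals, respectively,

$$(G_i-2G_{i+1}+G_{i+2})\Bigl(1-\frac zr\Bigr),\qquad \frac{G_i-G_{i+1}}r,\qquad 0,\qquad G_i-G_{i+1}-\frac{G_{i+1}}r.$$

The first three are nonnegative. In case (d) we have $i+1\ge q$, so convexity and (7) give $G_i-G_{i+1}\ge G_{i+1}-G_{i+2}\ge G_{i+1}/r$. Moreover, $g_O$ vanishes on sets of size at least $3K$. Thus $1-g_O$ is a polymatroid function, and its singleton values are $1/K$. Define $f_O$ and $f_0$ from $1-g_O$ and $1-g_0$ by (3).

Conditions 1 and 2 of Proposition 1 hold. By (7),

$$f_O(B)\le f_0(B)\quad\text{whenever }|B\cap O|\le q+k, \tag{8}$$

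which gives condition 3. Finally, $f_O(O)=1$, while every base has $f_0$-value $1-\alpha G_K=\rho(K,k,q,\alpha)$. ∎

*Remarks*

- For $q=0$ and $\alpha=1$, the strategy of Theorem 3 is the $k$-batch greedy strategy. It makes $\lceil K/k\rceil$ batch queries, and no strategy with $o(n)$ queries has a better guarantee.
- For $k=1$ and $\alpha=1$, (6) is the constant of Theorem 1.
- For $q=0$ and $K=tk$, (6) is $1-\alpha(1-1/t)^t$. The bound stated in [1] equals $\frac1t\sum_{j=0}^{t-1}(1-\alpha/t)^j$. That expression is convex in $\alpha$ and agrees with (6) at $\alpha=0$ and $\alpha=1$. It is strictly smaller for $t\ge3$ and $0<\alpha<1$.
- Inequality (8) holds for each candidate batch separately. Theorem 4 therefore remains true if a query may also attach prices to elements or impose arbitrary restrictions on $J$ that do not involve $f$.

### C. Bounds for a General Matroid

Put $\kappa=k/K$. Our strategy finds a suitable base by value queries, discards a random part of it, and fills the vacancy with one batch query.

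Following [7], write $f=\tilde f+\ell$, where $\ell(S)=\sum_{u\in S}\varrho_u(X-u)$. Then $\tilde f$ is a polymatroid function and $\tilde f\le\alpha_1f$. Let $F$ be the multilinear extension of $\tilde f$, and let $O$ be an optimal base. For $\mu\in[0,1]$, define

$$\psi(B)=F(\mu\mathbf 1_B)+\ell(B).$$

The first lemma uses Harris's inequality [13]: two nonincreasing functions of a random set with independent elements are nonnegatively correlated. The inequality plays a similar role in contention resolution [12].

**Lemma 1.** *Let $S$ contain each element of a base $B$ independently with probability $\mu$. Let $\widehat S$ be a base of largest value containing $S$. Then*

$$\mathbb Ef(\widehat S)\ge\mu\psi(B)+(1-\mu)f(O).$$

*Proof.* Order $O$ as $o_1,\dots,o_K$ greedily for the submodular function $A\mapsto\mathbb E\tilde f(S\cup A)+\ell(A)$, and put $O_j=\{o_1,\dots,o_j\}$. Define

$$w_j=\tilde f(S\cup O_j)-\tilde f(S\cup O_{j-1})+\ell(o_j),$$
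$$I_j=\operatorname{rank}(S\cup O_j)-\operatorname{rank}(S\cup O_{j-1}).$$

Both are nonnegative and nonincreasing in $S$. The greedy order makes $\mathbb Ew_j$ nonincreasing in $j$.

The elements $o_j$ with $I_j=1$ lie outside $S$ and complete it to a base. Submodularity and Harris's inequality give

$$\mathbb Ef(\widehat S)-\mathbb Ef(S)\ge\sum_j\mathbb E[I_jw_j]\ge\sum_j\mathbb EI_j\;\mathbb Ew_j. \tag{9}$$

The set $O_j$ extends to a base by $K-j$ elements of $B$. Hence

$$\sum_{p\le j}\mathbb EI_p=\mathbb E\operatorname{rank}(S\cup O_j)-\mu K\ge j+\mu(K-j)-\mu K=(1-\mu)j.$$

By summation by parts, the right side of (9) is at least

$$(1-\mu)\sum_j\mathbb Ew_j\ge(1-\mu)\bigl(f(O)-\mathbb E\tilde f(S)\bigr).$$

Adding $\mathbb Ef(S)=\mathbb E\tilde f(S)+\mu\ell(B)$ proves the lemma. ∎

The next lemma is Feldman's distorted continuous greedy method [10], rescaled by $\mu$.

**Lemma 2.** *For every $\epsilon>0$, one can find in polynomial time, using value queries, a random base $B$ with*

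$$\mathbb E\psi(B)\ge(1-\epsilon)f(O)-e^{-\mu}\tilde f(O).$$

*Proof.* Ignore loops, so that all marginal values lie in $[0,f(O)]$. Let $x_0=0$ and $\lambda_j=(1-\mu/M)^{M-j}$. For $j=1,\dots,M$, let $B_j$ be a maximum-weight base for the weights $\mu\lambda_j\nabla F(\mu x_{j-1})+\ell$. Set $x_j=x_{j-1}+\mathbf 1_{B_j}/M$.

Put $\Phi_j=\lambda_jF(\mu x_j)+\ell\cdot x_j$. Submodularity and monotonicity give $\nabla F(y)\cdot\mathbf 1_O\ge\tilde f(O)-F(y)$. Since $\lambda_j-\lambda_{j-1}=\mu\lambda_j/M$, Taylor's formula yields

$$\Phi_j-\Phi_{j-1}\ge\frac{\mu\lambda_j\tilde f(O)+\ell(O)}M-\frac{K^2}{M^2}f(O).$$

Therefore $\Phi_M\ge(1-e^{-\mu})\tilde f(O)+\ell(O)-K^2f(O)/M$. Take $M=\lceil2K^2/\epsilon\rceil$. Estimating the gradients from polynomially many samples costs at most another $\epsilon f(O)/2$ in expectation.

Randomized pipage rounding [6] turns a point of the base polytope into a random base. The expected value of any submodular function on this base is at least its multilinear extension at the point. The function $\psi$ is submodular, and its extension at $x_M$ is $\Phi_M$. ∎

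**Theorem 5.** *For every fixed $\epsilon>0$ and every matroid, a randomized polynomial-time strategy with at most one plain batch query guarantees*

$$1-\alpha_1(1-\kappa)e^{\kappa-1}-\epsilon\ \ge\ 1-\frac{\alpha_1}e+\frac{\alpha_1\kappa^2}{2e}-\epsilon.$$

*Proof.* If $K<\epsilon^{-3}$, enumerate all bases. Otherwise let $\mu=\min\{1,1-\kappa+\epsilon\}$. Find $B$ by Lemma 2 and sample $S$ as in Lemma 1. Then

$$\mathbb Ef(\widehat S)\ge(1-\alpha_1\mu e^{-\mu}-\epsilon)f(O).$$

If $K-|S|\le k$, at most one plain query finds $\widehat S$. Otherwise return $S$. By Chebyshev's inequality, the second case has probability at most $1/(4K\epsilon^2)\le\epsilon$.

Since $\mu e^{-\mu}\le(1-\kappa)e^{\kappa-1}+\epsilon$, rescaling $\epsilon$ gives the guarantee. The displayed inequality follows from $(1-\kappa)e^\kappa\le1-\kappa^2/2$. ∎

For a uniform matroid, the gains of order $\kappa^2$ from $1/\kappa$ batches add up. We now show that they need not do so for a partition matroid. The oracle will be able to answer with elements whose extra value cancels on every base.

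Assume that $\kappa\le1/200$, and set

$$q=\lfloor\kappa^2K\rfloor,\qquad\delta=q/K\le\kappa^2,\qquad\eta=1/50.$$

Let $X=[K]\times2^{[K]}\times[N]$, where $N\ge5K$. An element $u=(p,V,j)$ lies in part $p(u)=p$. A set is independent if it has at most one element in each part. The *tilt* of $u$ is the function

$$\tau_u(p')=\mathbf 1[p'\in V]-|V|/K\qquad(p'\in[K]).$$

Define

$$\Lambda(A,B)=\frac1{K^2}\sum_{u\in A}\sum_{v\in B}\tau_u(p(v)).$$

Then $|\Lambda(A,B)|\le|A||B|/K^2$, and $\Lambda(A,B)=0$ whenever $B$ is a base. The hidden base is $O=\{(p,\emptyset,j_p):p\in[K]\}$, with independent uniform indices $j_p$. Its elements have zero tilt.

Next put $s_1=1+2/(1+\kappa)<3$ and define

$$c(s)=\begin{cases}1+\kappa,&0\le s<50\kappa,\\ 1,&50\kappa\le s\le1-53\kappa,\\ 1+(s-1+53\kappa)/2,&1-53\kappa\le s\le1-51\kappa,\\ 1+\kappa,&1-51\kappa\le s\le1,\\ 2/(s_1-s),&1\le s<s_1.\end{cases}$$

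Let $G(s)=\exp(-\int_0^sc)$ for $s<s_1$, and $G(s)=0$ otherwise. Then

$$G(1)=e^{-1-102\kappa^2}\ge1/e-38\kappa^2. \tag{10}$$

Write $G_i=G(i/K)$, $D_i=G_i-G_{i+1}$, and $E_i=D_i-D_{i+1}$. The logarithmic derivative of $G$ is at most $-1$. That of $-G'=cG$ is $c'/c-c\le-1/2$, and the only jump of $cG$ is downward. Consequently,

$$G_{i+1}\le KD_i,\qquad D_{i+1}\le2KE_i. \tag{11}$$

For $S\subseteq X$, use the notation (5) and put $T=S\setminus O$, $Y=S\cap O$, and $h=1-(1-\delta)z/K$. Define

$$W(S)=h\bigl(1-\eta\Lambda(T,T)\bigr)-\eta\Lambda(T,Y),$$
$$g_O(S)=G_i\,W(S),\qquad g_0(S)=G_{|S|}\bigl(1-\eta\Lambda(S,S)\bigr).$$

These two functions agree when $|Y|\le q$, and both vanish when $|S|\ge4K$.

**Lemma 3.** *The function $1-g_O$ is a polymatroid function.*

*Proof.* It suffices to prove $\Delta_{uv}g_O\ge0$. If $i\ge3K$, all four values involved are zero. We may therefore assume that $|T|\le i<3K$.

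Then $|\Lambda(T,T)|\le9$, and adding one element to $T$ changes $\Lambda(T,T)$ by at most $6/K$. Since $O$ is a base and $|O\setminus Y|\le hK$, every set $A$ satisfies

$$|\Lambda(A,Y)|=|\Lambda(A,O\setminus Y)|\le h|A|/K.$$

*Case (a).* Here $h$ is unchanged, and $h=1$ if $u$ or $v$ lies in $O$. The preceding estimates give

$$W\ge h(1-12\eta),\qquad|\Delta_uW|,|\Delta_vW|\le\frac{7\eta h}K,\qquad|\Delta_{uv}W|\le\frac{2\eta h}{K^2}.$$

By (11),

$$\Delta_{uv}g_O=E_iW-D_{i+1}(\Delta_uW+\Delta_vW)+G_{i+2}\Delta_{uv}W\ge hE_i(1-44\eta)\ge0.$$

*Case (b).* We have $-K\Delta_vW\ge(1-\delta)(1-9\eta)-3\eta\ge1/2$ and $|\Delta_{uv}W|\le7\eta/K^2$. Hence

$$\Delta_{uv}g_O=-D_i\Delta_vW+G_{i+1}\Delta_{uv}W\ge\frac{D_i}K\Bigl(\frac12-7\eta\Bigr)\ge0.$$

*Case (c).* The index $i$ is unchanged and $\Delta_{uv}W=0$, so $\Delta_{uv}g_O=0$.

*Case (d).* Put $w=1-\eta\Lambda(T,T)\ge1-9\eta$. Since $|Y|\le\delta K$, we have $W\ge w-3\eta\delta$. Therefore

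$$\Delta_{uv}g_O=D_iW-G_{i+1}\frac{(1-\delta)w}K\ge D_i\,\delta\,(w-3\eta)\ge0.\qquad∎$$

The next lemma shows that tilted elements can replace elements of $O$ in a batch.

**Lemma 4.** *Let $B$ be independent, with $|B\cap O|=q+z$ and $1\le z\le k$. Let $V$ be the set of parts that $B$ meets. Choose any $z$ elements $(p,\emptyset,j)$ of $B\cap O$, and replace each by $(p,V,j)$. For $U\subseteq B$, let $U'$ be its image. Then*

$$g_0(U')\le g_O(U)\quad\text{if }U=B\text{ or }|U|\le50k.$$

*Proof.* The new tilts are nonnegative on $V$, so $g_0(U')\le g_0(U)$ for all $U\subseteq B$.

Put $a=z/K\le\kappa$, $\beta=|B|/K$, and $Z=1-\eta\Lambda(B,B)\in[0.98,1.02]$. With $T=B\setminus O$ and $Y=B\cap O$,

$$1-\eta\Lambda(T,T)=Z+\eta\Lambda(T,Y)\le Z\Bigl(1+\frac{\delta+a}{49}\Bigr).$$

Since $a\le1/200$, it follows that

$$W(B)=Z-(1-\delta)a\bigl(1-\eta\Lambda(T,T)\bigr)\ge Z\Bigl(1-a-\frac{a^2}{49}\Bigr)\ge Ze^{-a}\Bigl(1-\frac23a^2\Bigr).$$

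Multiplying by $G(\beta-a)$ gives

$$g_O(B)\ge G(\beta)\,Z\Bigl(1-\frac23\kappa a\Bigr)\exp\int_{\beta-a}^{\beta}(c(s)-1)\,ds. \tag{12}$$

If $\beta\le50\kappa$ or $\beta\ge1-50\kappa$, the integral equals $\kappa a$. Then (12) gives $g_O(B)\ge G(\beta)Z=g_0(B)\ge g_0(B')$.

Otherwise $\eta\beta(1-\beta)\ge\kappa(1-50\kappa)\ge3\kappa/4$. The replacement increases $\Lambda(B,B)$ by $a\beta(1-\beta)$. Since $c\ge1$ and $2Z/3<3/4$, (12) gives

$$g_0(B')\le G(\beta)\bigl(Z-\tfrac34\kappa a\bigr)\le g_O(B).$$

Finally, let $|U|\le50k$. If $|U\cap O|\le q$, then $g_0(U)=g_O(U)$. If not, the first case above, applied to $U$, gives $g_0(U)\le g_O(U)$. ∎

**Theorem 6.** *Fix $K$ and $k$ with $\kappa\le1/200$, fix $\alpha\in[0,1]$, and let $q=\lfloor k^2/K\rfloor$. For partition matroids and functions with $\alpha_1\le\alpha$, no strategy making $o(n^{q+1})$ queries guarantees a ratio larger than*

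$$1-\frac\alpha e+40\,\alpha\kappa^2.$$

*Proof.* To apply (3), we first cap the marginal values at $1/K$. Let

$$\varphi_O(S)=\min_{U\subseteq S}\bigl\{1-g_O(U)+|S\setminus U|/K\bigr\}, \tag{13}$$

and define $\varphi_0$ from $g_0$ in the same way. The convolution (13) of a submodular function with a modular function is submodular [14]. By Lemma 3, $\varphi_O$ is therefore a polymatroid function, and $\varphi_O(S)\le|S|/K$. Define $f_O$ and $f_0$ by (3), and let $N\to\infty$.

Condition 1 of Proposition 1 holds because $n=K2^KN$.

For condition 2, the functions clearly agree when $|S\cap O|\le q$. Next, $g_O\le1$ by Lemma 3. Also $g_0\le1$, since every set of size less than $4K$ avoids some choice of $O$. If $|S|\ge5K$, every term of (13) is thus at least $1$, with equality at $U=S$. Hence $\varphi_O(S)=\varphi_0(S)=1$.

For condition 3, consider a query with $|S\cap O|\le q$, a candidate batch $J$, and $B=S\cup J$. If $|B\cap O|\le q$, then $J$ has the same score under both functions. Otherwise apply Lemma 4, choosing the $z$ replaced elements inside $J$. This is possible because $z\le|J\cap O|\le k$. The image $J'$ is again a candidate batch. We claim that

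$$\varphi_0(J')\ge\varphi_O(J),\qquad\varphi_0(B')\ge\varphi_O(B). \tag{14}$$

The first inequality follows term by term from Lemma 4. For the second, Lemma 4 handles the terms of $\varphi_0(B')$ with $|U'|\le50k$ or $U'=B'$. For the other terms, let $s=|U'|/K\in[50\kappa,1)$ and $u\notin U'$. Then

$$g_0(U')-g_0(U'+u)\le\frac{G(s)}K\bigl[(1+\kappa)(1+\eta s^2)+3\eta s\bigr]\le\frac{e^{-s}(1+s)}K\le\frac1K.$$

So enlarging such a set $U'$ to $B'$ cannot increase its term. This proves (14), and with it condition 3.

Every base $B$ has $\Lambda(B,B)=0$, so $f_0(B)\le1-\alpha G(1)$. For $U\subseteq O$, we have $g_O(U)\le h\le1-|U|/K+2\delta$. Hence $\varphi_O(O)\ge1-2\delta$ and $f_O(O)\ge1-2\alpha\delta$. By Proposition 1 and (10), any guaranteed ratio is at most

$$\frac{1-\alpha G(1)}{1-2\alpha\delta}\le1-\alpha\bigl(G(1)-2\delta\bigr)\le1-\frac\alpha e+40\alpha\kappa^2.\qquad∎$$

We can now compare the two constraints. Fix an integer $t\ge2$. Consider strategies for all $K=tk$ that make at most $C(K)n^d$ queries, where $C$ is arbitrary and $d$ is a constant. Let $\rho_{\rm uni}$ and $\rho_{\rm mat}$ be the suprema of their guarantees on functions with $\alpha_1\le\alpha$, for uniform and general matroids respectively.

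**Corollary 1.** *We have $\rho_{\rm uni}=1-\alpha(1-1/t)^t$. For $t\ge200$,*

$$1-\frac\alpha e+\frac{\alpha}{2et^2}\ \le\ \rho_{\rm mat}\ \le\ 1-\frac\alpha e+\frac{40\alpha}{t^2}.$$

*In particular, $\rho_{\rm mat}<\rho_{\rm uni}$ for $\alpha>0$ and $t\ge218$.*

*Proof.* For $\rho_{\rm uni}$, use Theorem 3 with $q=0$, and Theorem 4 with $q=\lceil d\rceil$ and $k\to\infty$. For $\rho_{\rm mat}$, use Theorems 5 and 6, noting that $\lfloor k/t\rfloor\to\infty$. The last assertion follows from $(1-1/t)^t\le e^{-1}(1-1/(2t))$, which is seen by comparing the logarithmic series. ∎

*Remarks*

- For a general matroid, one batch query achieves a constant fraction of the worst-case improvement available from polynomially many.
- These results treat the batch routine as a black box. A strategy that sees all the values computed by an exhaustive search has more information, and Theorem 1 describes what it can achieve for a uniform matroid.

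## IV. Application: Task Assignment

In the task-assignment model of [1], agent $a$ completes subtask $j$ with probability $p_j(a)$. Up to normalization, the objective is

$$f(S)=\sum_j\Bigl(1-\prod_{a\in S}(1-p_j(a))\Bigr).$$

Take four subtasks and five agents. For $j=1,\dots,4$, the specialist $a_j$ completes subtask $j$ with certainty and no other subtask. The generalist $b$ completes each of subtasks $2,3,4$ with probability $1/3$ and never completes subtask $1$. Let $K=4$ and $k=2$. The four specialists form an optimal set $O$, and $f(O)=f(X)=4$.

Up to symmetry there are four pairs $J$.

| $J$ | $f(J)$ | $\varrho_J(X\setminus J)$ |
|---|---|---|
| $\{a_1,b\}$ | $2$ | $1$ |
| $\{a_2,b\}$ | $5/3$ | $1$ |
| $\{a_1,a_2\}$ | $2$ | $5/3$ |
| $\{a_2,a_3\}$ | $2$ | $4/3$ |

Hence $\alpha_2=1/2$. The $2$-batch greedy strategy may choose $\{a_1,b\}$ and then $\{a_2,a_3\}$, obtaining $10/3$. Its ratio is

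$$\frac56<\frac78=\frac{1-(1-\alpha_2/2)^2}{\alpha_2}.$$

Thus the finite-$t$ bound in [1, Theorem 4] and [2, Theorem 3.2] does not hold as stated. Slightly lowering the success probabilities of $a_2,a_3,a_4$ makes the first choice unique and preserves the violation. The proofs in [1], [2] use the inequality $f(O\cup S^j)\ge f(O)+(1-\alpha_k)f(S^j)$, which can fail when a batch meets $O$. The example does not contradict the weaker bound $(1-e^{-\alpha_k})/\alpha_k$.

The restarts of Theorem 3 are designed for this overlap. They guarantee $7/8$ on every instance with $K=2k$ and $\alpha_k\le1/2$. In this example, the run from $\{a_2\}$ selects two more specialists and then the last one, so it is optimal.

## V. Conclusion

We determined how much an exact routine for batches of size $k$ can improve submodular maximization at rank $K=tk$. For a uniform matroid, the optimal ratio is $1-\alpha(1-1/t)^t$, and (6) gives the exact tradeoff with the number of queries. For a general matroid, the improvement over $1-\alpha/e$ is of order $\alpha/t^2$, and one batch query attains this order.

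Three questions remain open. The first is the constant in the general-matroid improvement, which lies between $1/(2e)$ and $40$. The second is whether the factor $K!$ in Theorem 3 can be made polynomial. The third is whether the separation persists when batch queries may forbid or price elements, since Theorem 4 covers such queries and Theorem 6 does not.
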